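# On the Cost of Inherent Unambiguity in Multi-Attribute Data Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mukherjee and Ramakrishnan grade extraction expressions by how well they keep attributes apart. Their highest grade, inherent unambiguity, asks for path abstraction expressions (PAEs) with pairwise disjoint languages. They argued informally that it protects precision best, and proved that it is decidable whether such PAEs exist. We give matching upper and lower bounds on its cost.

For $n$ attributes and paths of length at most $d$, $O(n^2d^2)$ random examples suffice to learn, with constant accuracy and confidence, from a source described by disjoint PAEs. This holds however long the PAEs are and however many tags they use. With $nd$ tags, every learner needs $\Omega(n^2d^2)$ examples. For two attributes, disjoint PAEs can be found in time $2^{O(d^2\log d)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this exponent is optimal for unrestricted alphabets.

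The weaker grade, unambiguity with respect to the examples, turns out to cost more. For two attributes and any fixed number $k\ge3$ of tags, it takes $\Omega(d^{k-1})$ examples and, under ETH, time $2^{\Theta(d^{k-1}\log d)}$.

## 1 Introduction

A Web page that lists service providers usually displays each attribute in a characteristic way. Hospital names might lie at the ends of the DOM paths $td\cdot font\cdot b\cdot p$ and $td\cdot p\cdot b\cdot font$, and doctor names at the ends of $td\cdot p\cdot b$ and $td\cdot b\cdot p$. In the model of Yang, Mukherjee and Ramakrishnan [14], a learner generalizes such examples to one PAE per attribute, for instance

$$E_1=td\cdot p^*\cdot b^*\cdot font\cdot b^*\cdot p^*,\qquad E_2=td\cdot b^*\cdot p\cdot b^*.$$

The PAEs are *unambiguous* if none accepts an example of another attribute. They are *inherently unambiguous* if no string at all is accepted by two of them.

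### 1.1 Issues of Precision and Cost in Learning PAEs

It is shown in [14] that finding unambiguous PAEs is NP-complete. For inherent unambiguity, that paper gives an enumeration that is exponential in the total length of the examples, and leaves the complexity open. Its claim that inherent unambiguity preserves precision best is not quantified. The model puts no limit on the size of a PAE, so the claim does not follow from a preference for short hypotheses.

Two questions arise. *How many examples does each grade need before its precision carries over to unseen paths? How far can the enumeration be improved when the examples are numerous but short, as DOM paths are?*

The example above suggests an answer. The two languages are disjoint for a simple reason: $E_1$ requires $font$ and $E_2$ does not allow it. We show that disjointness always has a short explanation, even when the PAEs are very long, and we determine how short it can be.

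### 1.2 Summary of Results

Let $n$ be the number of attributes, $d$ the maximum length of an example, $k$ the number of tags and $N$ the input length. Sample sizes in this summary are for constant accuracy and confidence.

1. After $O(n^2d^2)$ random examples, with high probability, *every* inherently unambiguous set of PAEs for the sample rarely assigns a path to a wrong attribute. It also extends to an extractor with high precision and recall, whose languages need not be PAE languages (Theorem 1).
2. When $k\ge nd$, no learner can manage with fewer than $\Omega(n^2d^2)$ examples. For two attributes and fixed $k\ge11$, the number needed is $d^{2-\Theta(1/k)}$ (Theorems 1 and 2).
3. Inherently unambiguous PAEs can be found, if they exist, in time $2^{O(nd^2(n+\log d))}N^{O(1)}$. Under ETH this is optimal for two attributes over unrestricted alphabets (Theorems 4 and 5).
4. For fixed $k\ge3$, consistent and unambiguous PAEs can be found in time $2^{O(d^{k-1}\log d)}N^{O(1)}$. Under ETH this is optimal too (Theorem 6).

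The table collects the bounds for two attributes. Lower bounds on time assume ETH.

| Grade and alphabet | Examples | Time, up to $N^{O(1)}$ |
|---|---|---|
| Inherently unambiguous, unrestricted | $\Theta(d^2)$ | $2^{\Theta(d^2\log d)}$ |
| Inherently unambiguous, fixed $k\ge2$ | $O(d^{2-1/(k-1)}\log d)$ | $2^{O(d^2)}$ |
| Unambiguous, fixed $k\ge3$ | $\Omega(d^{k-1})$, $O(d^{k-1}\log d)$ | $2^{\Theta(d^{k-1}\log d)}$ |

Thus, for two attributes and every fixed $k\ge3$, the tradeoff between precision and efficiency is reversed at the top of the scale. The stricter grade needs fewer examples and, under ETH, less time in the worst case.

Section 2 fixes the model. Sections 3 and 4 treat sample size and running time. Section 5 discusses earlier work and Section 6 concludes. The two reductions appear in the appendices.

## 2 Problem Formalization

Examples are nonempty strings of length at most $d$, where $d\ge2$, over an alphabet $\Sigma$ of size $k$. When $k$ is called *fixed*, hidden constants may depend on it. We write $\varepsilon$ for the empty string, $u\sqsubseteq w$ if $u$ is a subsequence of $w$, and $w(i,j]$ for $w_{i+1}\cdots w_j$. The string $\mathrm{red}(w)$ is obtained by collapsing each run of equal symbols in $w$ to one symbol.

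**Definition 1 (PAE, Block, Skeleton)** *A PAE is a concatenation of symbols $c$ and starred symbols $c^*$. The block $[u]$ is obtained by starring every symbol of the string $u$. Every PAE has the form $\gamma_0x_1\gamma_1\cdots x_r\gamma_r$ with possibly empty blocks $\gamma_i$. Its skeleton is $x=x_1\cdots x_r$.*

The skeleton is a subsequence of every accepted string. Deleting or repeating a symbol that is matched by a star preserves acceptance. Moreover,

$$w\in\mathcal L([u])\iff \mathrm{red}(w)\sqsubseteq u. \tag{1}$$

In particular, the language of a block is closed under subsequences. For $\Gamma\subseteq\Sigma$, let $U(\Gamma)=[v^d]$, where $v$ lists $\Gamma$. This block accepts only strings over $\Gamma$, and it accepts all those of length at most $d$.

**Definition 2 (Grades [14])** *A PAE is consistent w.r.t. $\langle POS,NEG\rangle$ if it accepts all of $POS$ and none of $NEG$. Suppose that $E_a$ accepts all of $S_a$ for $1\le a\le n$. Then $E_1,\dots,E_n$ are unambiguous w.r.t. $S_1,\dots,S_n$ if $\mathcal L(E_a)\cap S_b=\emptyset$ whenever $a\ne b$. They are inherently unambiguous if their languages are pairwise disjoint.*

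The three problems of [14] take nonempty example sets as input, apart from $NEG$, which may be empty.

**Problem 1** *Is there a consistent PAE?*

**Problem 2** *Is there an unambiguous set of PAEs?*

**Problem 3** *Is there an inherently unambiguous set of PAEs?*

To discuss unseen paths we use the usual model of independent random examples.

**Definition 3 (Source, Error)** *A source is a distribution on pairs $(w,a)$ of an example and an attribute. It is (inherently) unambiguous if its support admits an (inherently) unambiguous set of PAEs. An extractor is a tuple of languages $(K_1,\dots,K_n)$. Its error is the probability that $w\notin K_a$, or that $w\in K_b$ for some $b\neq a$.*

An attribute that does not occur in a sample receives the empty language. If the $K_a$ are disjoint and the error is at most $\eta$, then precision and recall, pooled over the attributes, are both at least $1-\eta$. An *$(\eta,\delta)$-learner* for a class of sources attains error at most $\eta$ with probability at least $1-\delta$ on each of them. It may use any amount of time and output any extractor.

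A set $W$ is *shattered* by a class of expressions if every subset of $W$ equals $\mathcal L(E)\cap W$ for some $E$ in the class. We use the following theorem of Ehrenfeucht, Haussler, Kearns and Valiant [7].

**Fact 1** *Let $\eta\le1/8$ and $\delta\le1/100$. Suppose that each of $D\ge2$ strings has two candidate attributes, and that a class of sources contains all $2^D$ labelings under all distributions on these strings. Then an $(\eta,\delta)$-learner for the class needs at least $(D-1)/(32\eta)$ examples.*

The theorem is stated in [7] for binary classifiers. An extractor yields one of no larger error: test whether the string belongs to the language of its first candidate.

## 3 Statistical Aspects of Learning PAEs

### 3.1 Certificates of Disjointness

A *frame* is a product $K_0x_1K_1\cdots x_rK_r$ whose *slots* $K_i$ are nonempty languages closed under subsequences. Every PAE is a frame.

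Given this frame and a second one, $K'_0y_1K'_1\cdots y_sK'_s$, we define their *grid*. It has two nodes $H(i,j)$ and $V(i,j)$ at each position $0\le i\le r$, $0\le j\le s$, and three kinds of arcs.

- A *horizontal* arc $H(i,j)\to V(i,j')$, labeled $y(j,j']$, is present if $j<j'$ and $y(j,j']\in K_i$.
- A *vertical* arc $V(i,j)\to H(i',j)$, labeled $x(i,i']$, is present if $i<i'$ and $x(i,i']\in K'_j$.
- If $x_i=y_j$, *diagonal* arcs with this label lead from both nodes at $(i-1,j-1)$ to both nodes at $(i,j)$.

**Lemma 1** *Two frames have a common string iff their grid has a path from position $(0,0)$ to position $(r,s)$.*

**Proof.** Concatenate the labels along such a path. The vertical and diagonal arcs spell $x$. No two horizontal arcs are consecutive, so between $x_i$ and $x_{i+1}$ there is at most one horizontal label, and it lies in $K_i$. The same holds before $x_1$ and after $x_r$. Hence the string is in the first frame. By symmetry it is in the second.

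Conversely, take a common string and a parse of it in each frame. Delete every symbol that is a skeleton symbol in neither parse. Both parses survive, because slots are closed under subsequences. What remains consists of symbols used by both skeletons, maximal runs used only by $y$, and maximal runs used only by $x$. These give the diagonal, horizontal and vertical arcs of a path. □

A *certificate* is a set $R$ of nodes that contains both nodes at $(0,0)$, contains neither node at $(r,s)$, and is closed under diagonal arcs. This notion depends only on the skeletons. A certificate *forbids*

- in slot $K_i$, each $y(j,j']$ with $j<j'$, $H(i,j)\in R$ and $V(i,j')\notin R$;
- in slot $K'_j$, each $x(i,i']$ with $i<i'$, $V(i,j)\in R$ and $H(i',j)\notin R$.

No arc leaves $R$ exactly when no slot contains a string forbidden in it. In that case the frames are disjoint by Lemma 1. Conversely, for disjoint frames the set of nodes reachable from $(0,0)$ is a certificate that no arc leaves. We call it the *canonical* certificate.

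**Definition 4 (Hull)** *Let $E_1,\dots,E_n$ have disjoint languages and canonical certificates $R_{ab}$, $a<b$. The frame $\widehat E_a$ has the skeleton of $E_a$. Its $i$-th slot consists of all strings that have no subsequence forbidden in that slot by any of these certificates. The hull is $(\widehat E_1,\dots,\widehat E_n)$.*

We have $\mathcal L(E_a)\subseteq\widehat E_a$, and the same certificates show that the $\widehat E_a$ are pairwise disjoint. The hull is determined by the skeletons and the certificates alone. Membership in it can be tested in polynomial time by dynamic programming.

For instance, $01^*$ and $10^*$ have the canonical certificate $\{H(0,0),V(0,0)\}$. Their hull classifies a string by whichever of $0$ and $1$ occurs first in it, and ignores all other tags.

To count certificates over a fixed alphabet, we adapt the factorization argument of [9].

**Lemma 2** *For fixed $k\ge2$ and any $\lambda\ge2$, there is a list of $2^{O(\lambda^{k-2}\log\lambda)}$ blocks, computable in time polynomial in this bound, such that every block agrees with a listed one on all strings of length at most $\lambda$.*

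**Proof.** For $k=2$, by (1), it suffices to list $[u]$ for the alternating strings $u$ of length at most $\lambda+1$.

For $k>2$, cut $u$ from the left into shortest pieces containing all $k$ symbols, leaving a remainder that omits a symbol. If there are at least $\lambda$ pieces, then $[u]$ accepts every string of length at most $\lambda$. Otherwise, separate the last symbol from each piece. This writes $[u]$ as a concatenation of at most $2\lambda$ blocks, each over at most $k-1$ symbols. Replace each by a listed block. The list sizes satisfy $T_k\le1+(kT_{k-1})^{2\lambda}$, which gives the bound. □

**Lemma 3** *Two skeletons of length at most $d$ have at most $2^{2(d+1)^2}$ certificates. For fixed $k\geq2$, at most $2^{O(d^{2-1/(k-1)}\log d)}$ of these are canonical for some pair of PAEs.*

**Proof.** The first bound counts sets of nodes.

For the second, put $\lambda=\lceil d^{1/(k-1)}\rceil$ and call an arc *long* if its label is longer than $\lambda$. By Lemma 2, there are $2^{O(d\lambda^{k-2}\log\lambda)}$ possibilities for the set of arcs that are not long.

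Let $R$ be canonical. For every long arc $H(i,j)\to V(i,j')$ with tail in $R$, put all nodes $V(i,l)$ with $j<l\le j'$ into a set $R^\circ$. Treat long vertical arcs symmetrically. Slots are closed under prefixes, so $R^\circ\subseteq R$. Therefore $R$ is exactly the set reachable from $R^\circ$ and the two nodes at $(0,0)$ without using long arcs.

In each row, the $V$-nodes of $R^\circ$ form at most $d/\lambda$ maximal intervals. The same holds for the $H$-nodes in each column. So there are $2^{O((d^2/\lambda)\log d)}$ possibilities for $R^\circ$. Both exponents are $O(d^{2-1/(k-1)}\log d)$. □

### 3.2 Learning from Inherently Unambiguous Sources

**Theorem 1** *Let $\Lambda=n^2d^2$, or let $\Lambda=n^2d^{2-1/(k-1)}\log d$ if $k\ge2$ is fixed. For $0<\eta,\delta\le1/2$ there is*

$$m=O\!\left(\frac{\Lambda+n\log(1/\eta)+\log(1/\delta)}{\eta}\right)$$

*such that the following holds for every source, with probability at least $1-\delta$ over $m$ examples. Every inherently unambiguous set of PAEs for the sample has a hull of error at most $\eta$. In particular, the PAEs themselves assign a fresh path to a wrong attribute with probability at most $\eta$.*

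**Proof.** We use a compression argument in the style of [12]. The skeleton of each attribute that occurs is a subsequence of some example. Describe a hull by giving, for each attribute, the index of such an example (or $0$ if the attribute is absent) and the positions of the skeleton in it. Then give the canonical certificates.

There are at most $(m+1)^n$ choices of indices. Fix one, and condition on the at most $n$ examples it names. By Lemma 3, there remain $2^{nd}2^{O(\Lambda)}=2^{O(\Lambda)}$ possible hulls.

The languages of a hull are disjoint, so its error is the probability that $w\notin\widehat E_a$. A hull with error above $\eta$ therefore covers all the other examples with probability at most $e^{-\eta(m-n)}$. The total failure probability is at most

$$(m+1)^n\,2^{O(\Lambda)}\,e^{-\eta(m-n)}.$$

Since $n\ln(m+1)\le\eta(m+1)/2+n\ln(2n/\eta)$, this is at most $\delta$ for the stated $m$.

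Finally, if $w\in\mathcal L(E_b)$ with $b\neq a$, then $w\in\widehat E_b$, so the hull errs on $(w,a)$. □

For an inherently unambiguous source, suitable PAEs exist for every sample. Finding some and returning their hull is thus an $(\eta,\delta)$-learner.

For lower bounds over fixed alphabets we need the following adaptation of a construction in [5, 9].

**Lemma 4** *Let $\kappa\ge3$ and $L\ge2$. Among the nonempty strings of length at most $2\kappa L$ over $\kappa$ symbols, some $L^{\kappa-2}$ are shattered by blocks over these symbols, and some $L^{\kappa-1}$ are shattered by PAEs.*

**Proof.** See Appendix B. □

**Theorem 2** *Let $\eta\le1/8$ and $\delta\le1/100$. Every $(\eta,\delta)$-learner for inherently unambiguous sources needs*

*(a) $\Omega(n^2d^2/\eta)$ examples if $n\ge2$, $d\ge12$ and $k\ge nd$;*

*(b) $\Omega(d^{2-4/(k-8)}/\eta)$ examples if $n=2$, $k\ge11$ is fixed and $d$ is large.*

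**Proof.** Take disjoint alphabets $A$ and $B$. Let $u_1,\dots,u_\mu$ be nonempty strings shattered by blocks over $A$, and let $v_1,\dots,v_\mu$ be such strings over $B$. Let all have length at most $\lambda$. With five new symbols, put $X=A\cup\{p,q\}$ and $Y=B\cup\{c,\alpha,\omega\}$. Define

$$w_{ij}=\Big(\prod_{l<i}pu_lq\Big)\,p\,\alpha\,\Big(\prod_{l<j}v_lc\Big)\,u_i\,v_j\,q\,c\,\Big(\prod_{l>j}v_lc\Big)\,\omega\,\Big(\prod_{l>i}pu_lq\Big).$$

These are $\mu^2$ distinct strings of length at most $\mu(2\lambda+3)+2$. We will choose the parameters so that this is at most $d$.

Label the strings arbitrarily with attributes 1 and 2. Choose blocks $G_i$ over $B$ and $G'_j$ over $A$ such that $G_i$ accepts $v_j$ iff $w_{ij}$ has label 1, and $G'_j$ accepts $u_i$ iff $w_{ij}$ has label 2. Put

$$E=\prod_{i=1}^{\mu}\Big(p\;U(B\cup\{c,\alpha\})\;u_i\,G_i\,q\;U(B\cup\{c,\omega\})\Big),$$

$$F=U(X)\;\alpha\;\prod_{j=1}^{\mu}\big(G'_j\,v_j\,q^*\,c\big)\;\omega\;U(X).$$

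Then $E$ accepts the strings with label 1, and $F$ accepts those with label 2.

Suppose that both accept a string $w$. By the form of $F$, it contains exactly one $\alpha$ and, later, exactly one $\omega$. In the parse by $E$, the symbol $\alpha$ lies in the first block of some factor $i$ of the product. Then $\omega$ comes after the $q$ of that factor. So between $\alpha$ and $\omega$ there is a substring $u_izq$ with $z\in\mathcal L(G_i)\subseteq B^*$.

In the parse by $F$, this occurrence of $u_i$ lies inside a single block $G'_j$, so $G'_j$ accepts $u_i$. The part matched by $G'_j$ ends with this occurrence, because the next symbol is not in $A$. It is followed by $v_j$, and then by $q$ or $c$. Hence $z=v_j$, so $G_i$ accepts $v_j$. This gives $w_{ij}$ both labels, a contradiction. Thus $E$ and $F$ are disjoint.

For (b), put $\kappa=\lfloor(k-5)/2\rfloor$ and use Lemma 4. We get $\mu=L^{\kappa-2}$ and $\lambda=2\kappa L$, so we may take $L=\Theta(d^{1/(\kappa-1)})$. Then $\mu^2=\Omega(d^{2-2/(\kappa-1)})$. Since $\kappa-1\ge(k-8)/2$, Fact 1 gives the claim.

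For (a), let the $u_i$ and $v_j$ be distinct single symbols, and put $\mu=\lfloor(d-2)/5\rfloor$. Give $\lfloor n/2\rfloor$ attributes $a$ private copies $X_a$ of $X$. Give the other attributes $b$ private copies $Y_b$ of $Y$. This takes at most $n(\mu+3)\le nd$ symbols.

Perform the construction for every pair $(a,b)$. Each block of $E_a$ is the concatenation, over all $b$, of the corresponding blocks for the pairs $(a,b)$. Define $F_b$ symmetrically.

Two expressions of the same kind are disjoint, since each requires a symbol that the other lacks. A string accepted by $E_a$ and $F_b$ uses only symbols of $X_a\cup Y_b$, so the argument above excludes it. Fact 1 now applies with $D=\lfloor n^2/4\rfloor\mu^2$. □

### 3.3 Learning from Unambiguous Sources

Without disjointness, the exponent of $d$ grows with the alphabet. The next statement is a baseline for comparison, and follows readily from the techniques of [5, 9].

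**Theorem 3** *Let $k\ge3$ be fixed and $n=2$. There is an $(\eta,\delta)$-learner for unambiguous sources that uses $O((d^{k-1}\log d+\log(1/\delta))/\eta)$ examples. For $\eta\le1/8$, $\delta\le1/100$ and large $d$, every such learner needs $\Omega(d^{k-1}/\eta)$.*

**Proof.** A PAE that accepts some example has at most $d+1$ blocks. By Lemma 2, PAEs therefore define $2^{O(d^{k-1}\log d)}$ sets of examples. The union bound [4] shows that returning any unambiguous pair is a learner as claimed.

Every labeling of a set shattered by PAEs admits an unambiguous pair. So Lemma 4 and Fact 1 give the lower bound. □

## 4 Computational Aspects of Learning PAEs

### 4.1 Learning Inherently Unambiguous PAEs

Once the certificates are fixed, the attributes can be learned independently. Two lemmas bound the remaining search.

**Lemma 5** *For a slot of one frame and a certificate involving that frame, there is a set of forbidden strings of total length at most $d$ such that every forbidden string has one of them as a substring.*

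**Proof.** Take the inclusion-minimal intervals $(j,j']$ with $j<j'$, $H(i,j)\in R$ and $V(i,j')\notin R$. If two of them overlapped, we would have $j_1<j_2<j_1'<j_2'$. Then $(j_2,j_1']$ would be a smaller interval of the same kind. So the minimal intervals are disjoint parts of $y$. Slots of the second frame are symmetric. □

**Lemma 6** *Let $\Phi$ be a set of nonempty strings of total length at most $\ell$. One can list at most $(\min(k,\ell)+1)^\ell$ candidate blocks, each in time polynomial in $k,\ell,d$, with two properties. No candidate accepts a member of $\Phi$. For every block $\gamma$ that accepts no member of $\Phi$, some candidate accepts all strings of length at most $d$ in $\mathcal L(\gamma)$.*

**Proof.** By (1), we may replace each $f\in\Phi$ by $\mathrm{red}(f)$. A block $[u]$ then accepts no member of $\Phi$ iff no member is a subsequence of $u$. This can be tested by scanning $u$ with one pointer into each $f$. A pointer advances whenever its next symbol is read.

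Consider each sequence $e_1\cdots e_t$ of at most $\ell$ symbols occurring in $\Phi$ that drives no pointer to its end. Let $\Gamma_i$ be the set of symbols that would advance no pointer after $e_1\cdots e_i$. List the block

$$U(\Gamma_0)\,e_1^*\,U(\Gamma_1)\cdots e_t^*\,U(\Gamma_t).$$

Its underlying string moves the pointers exactly as $e_1\cdots e_t$ does, which proves the first property.

For the second, let $\gamma=[u]$, and let $e_1,\dots,e_t$ be the symbols of $u$ that advance some pointer. Then $t\le\ell$ and $u\in\Gamma_0^*e_1\Gamma_1^*\cdots e_t\Gamma_t^*$. The corresponding candidate is as required. □

The algorithm *LearnDisjoint* tries all skeletons and certificates. We may assume that $\Sigma$ contains only symbols that occur in the input.

**Algorithm** *LearnDisjoint*$(S_1,\dots,S_n)$

```
input   nonempty example sets S_1, ..., S_n
output  an inherently unambiguous set of PAEs, or "none"
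begin
1. for each choice of a subsequence x^a of the first string of each S_a do
2.   for each choice of certificates R_ab for x^a, x^b (a < b) do
3.     for each attribute a do
4.       for each slot i, unite the sets of Lemma 5 over all b ≠ a,
           and list the candidates of Lemma 6 for this union
5.       search for a PAE E_a with skeleton x^a that uses a candidate
           in each slot and accepts all of S_a
6.     endfor
7.     if every search succeeded then return E_1, ..., E_n endif
8.   endfor
9. endfor
10. return "none"
end
```

**Theorem 4** *LearnDisjoint solves Problem 3 in time $2^{O(nd^2(n+\log d))}N^{O(1)}$. For fixed $k$, it takes time $2^{O(n^2d^2)}N^{O(1)}$.*

**Proof.** The returned blocks accept no forbidden string, so the returned PAEs are disjoint by Lemma 1.

Conversely, suppose a solution exists. Its skeletons and canonical certificates are tried in Lines 1–2. By Lemma 6, each of its blocks can be replaced by a candidate without losing any example. Hence Line 5 succeeds for every attribute.

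Lines 1–2 make $2^{O(n^2d^2)}$ choices. By Lemma 5, we may take $\ell=nd$ in Line 4. So Line 5 examines at most $(\min(k,nd)+1)^{nd(d+1)}$ PAEs. Both bounds follow. □

ETH [8] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 5** *Under ETH, Problem 3 has no algorithm with running time $2^{o(d^2\log d)}N^{O(1)}$, even for two attributes and $O(d)$ tags.*

**Proof.** See Appendix A. □

The reduction runs in polynomial time, and the PAEs examined by *LearnDisjoint* have polynomial length. As a by-product, Problem 3 is NP-complete.

### 4.2 Learning Consistent and Unambiguous PAEs

**Theorem 6** *For every fixed $k\ge3$, Problems 1 and 2 can be solved in time $2^{O(d^{k-1}\log d)}N^{O(1)}$. Under ETH, neither can be solved in time $2^{o(d^{k-1}\log d)}N^{O(1)}$. For Problem 2, this holds already with two attributes.*

**Proof.** For Problem 1, try each subsequence of one positive example as the skeleton. In each of the at most $d+1$ slots, try each block of Lemma 2 with $\lambda=d$. Problem 2 consists of $n$ instances of Problem 1. For the lower bound, see Appendix B. □

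## 5 Related Work

**Learning Extraction Expressions** The model and the three problems come from [14], which is the closest earlier work. We know of no previous bounds on the sample size for inherent unambiguity, or on the time for these problems in terms of path length. Lancia, Mathieson and Moscato [11] study the parameterized complexity of separating strings by wildcard patterns. Attias, Reyzin, Srebro and Vardi [3] prove hardness results for learning general regular expressions. Martens, Neven and Schwentick [13] study inclusion and intersection for simple regular expressions, including PAEs. Our grid is a compressed form of the usual product automaton.

**Subsequences** Karandikar, Kufleitner and Schnoebelen [9] show that, over a fixed alphabet of $k$ symbols, there are $2^{\Theta(d^{k-1}\log d)}$ classes of strings with the same subsequences of length at most $d$. Bringmann and Chaudhury [5] obtain corresponding bounds for sketches. Lemma 2 and the addressing scheme of Appendix B adapt their ideas. Appendix B adds examples that force an unknown PAE to respect the scheme. DiCicco and Reichman [6] study the VC dimension of subsequence containment. Lemma 6 is a quantitative version of the decomposition of subsequence-closed languages into simple products [1]. Our use of an ordering to store large values, in Appendix A, is in the spirit of Kim and Gonçalves [10].

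**Learning with a Margin** A pair of disjoint PAEs is a partial concept in the sense of Alon, Hanneke, Holzman and Moran [2], since it leaves some strings unclassified. A standard example is a halfspace with a margin, whose sample complexity does not depend on the dimension. Theorems 1 and 2 show that inherent unambiguity plays a similar role, with the number of tags in place of the dimension.

## 6 Conclusion

Inherent unambiguity gives a guarantee on precision that is independent of both the alphabet and the length of the expressions. Over unrestricted alphabets, the $n^2d^2$ examples it requires cannot be reduced by more than a constant factor. Under ETH, the same is true of the exponent $d^2\log d$ in its running time for two attributes.

Several gaps remain. For fixed $k$, we have not determined the constant in the exponent $2-\Theta(1/k)$, or whether the time bound $2^{O(d^2)}$ is optimal. We also have no lower bound matching the dependence on $n$ in Theorem 4.

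## References

[1] P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design*, 25, 2004.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[3] I. Attias, L. Reyzin, N. Srebro, and G. Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[5] K. Bringmann and B. R. Chaudhury. Sketching, streaming, and fine-grained complexity of (weighted) LCS. In *FSTTCS*, 2018.

[6] M. DiCicco and D. Reichman. The learning and communication complexity of subsequence containment. arXiv:2112.13399.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

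[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[9] P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115, 2015.

[10] E. J. Kim and D. Gonçalves. On exact algorithms for the permutation CSP. *Theoretical Computer Science*, 511, 2013.

[11] G. Lancia, L. Mathieson, and P. Moscato. Separating sets of strings by finding matching patterns is almost always hard. arXiv:1604.03243, 2016.

[12] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[13] W. Martens, F. Neven, and T. Schwentick. Complexity of decision problems for XML schemas and chain regular expressions. *SIAM Journal on Computing*, 39, 2009.

[14] G. Yang, S. Mukherjee, and I. V. Ramakrishnan. On precision and recall of multi-attribute data extraction from semistructured sources. In *ICDM*, 2003.

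## Appendix

## A Proof of Theorem 5

**The source problem.** Both reductions begin in the same way. Given a 3-CNF formula with $\nu$ variables and a constant $e\geq 2$, take the least $h$ with $h^e\lfloor\log_2(h+1)\rfloor\ge\nu$. Then $h^e\log h=O(\nu)$.

Split the Boolean variables into $h^e$ groups of size at most $\lfloor\log_2(h+1)\rfloor$. Represent each group by a variable with domain $\{0,\dots,h\}$, mapped onto the truth assignments of the group. For each clause, list the combinations of values that falsify it. We obtain polynomially many *nogoods*, each specifying values for at most three distinct variables. The formula is satisfiable iff some assignment matches no nogood.

In this appendix $e=2$. We index the variables by pairs $(g,j)$ with $1\le g,j\le h$.

**From values to orders.** We seek linear orders $\prec_1,\dots,\prec_h$ on $\{1,\dots,2h\}$. Unit clauses require $h+1\prec_g\cdots\prec_g2h$. The value of $(g,j)$ is the number of these $h$ elements that precede $j$ in $\prec_g$. Every assignment arises in this way.

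This value differs from $\tau$ iff $j\prec_gh+\tau$ or $h+\tau+1\prec_gj$. We omit the first alternative when $\tau=0$, and the second when $\tau=h$. Each nogood thus becomes a disjunction of at most six atoms $j\prec_gl$. The formula is satisfiable iff some orders satisfy all these clauses.

**The examples.** Using pairwise distinct symbols, put

$$x=t_0\prod_{g=1}^{h}p_gq_gt_g,\qquad \pi=\Big(\prod_{j=1}^{2h}f_ja_jb_j\Big)f_{2h+1},\qquad y=\pi\omega .$$

Let $r=|x|=3h+1$ and $s=|y|=6h+2$. Let $x^{-i}$ be $x$ without its $i$-th symbol. For $1\le g\le h$ and $1\le j\le2h$, define

$$Z_{gj}(v)=x(0,3g-2]\;\,y(0,3j-2]\;\,p_g\,v\,q_g\;\,y(3j,s]\;\,x(3g,r].$$

The *track* of the atom $j\prec_gl$ is the string $x(0,3g-1]\,a_jb_l\,x(3g-1,r]$.

The set $S_1$ consists of:

- $x$ and $xy$;
- all strings $Z_{gj}(\varepsilon)$;
- for each clause, $T_1\pi T_2\pi\cdots\pi T_o$, where $T_1,\dots,T_o$ are the tracks of its atoms.

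The set $S_2$ consists of:

- $x^{-i}y$ for $1\le i\le r$;
- all strings $Z_{gj}(a_jb_j)$;
- $x(0,i]\,\pi\,x(i,r]\,\omega$ for $0<i<r$.

The construction takes polynomial time. It uses $\Theta(h)$ tags and has $d=\Theta(h)$.

**A solution yields satisfying orders.** We need only that some PAE $E$, with blocks $\gamma_i$, accepts $S_1$ and rejects $S_2$.

Its skeleton is a subsequence of $x$. If $x_i$ were missing from the skeleton, it could be deleted from the accepted string $xy$, and $E$ would accept $x^{-i}y$. So the skeleton is $x$.

A string containing each $x_i$ exactly once has only one possible division into slots. The examples $Z_{gj}(\varepsilon)$ and $Z_{gj}(a_jb_j)$ therefore show that $\gamma_{3g-1}$ rejects $a_jb_j$. The example $xy$ shows that $\gamma_r$ accepts $\omega$. The last family in $S_2$ then shows that $\gamma_i$ rejects $\pi$ for $0<i<r$.

Write $\gamma_{3g-1}=[u]$, and define $j\prec_gl$ iff $a_jb_l\sqsubseteq u$. This relation is irreflexive, so every $b_l$ in $u$ precedes every $a_l$. It follows that the relation is also transitive.

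Consider a parse of the example for a clause. If $x_i$ and $x_{i+1}$ were matched in different tracks, then $\gamma_i$ would accept $\pi$. So the whole skeleton is matched in one track, and the atom of that track holds.

Finally, extend each $\prec_g$ to a linear order. The clauses contain no negations, so they remain true.

**Satisfying orders yield a solution.** Let $E$ have skeleton $x$ and blocks

$$\gamma_0=U(\Sigma\setminus\{\omega\}),\quad\gamma_{3g-2}=[y(0,s-4]],\quad\gamma_{3g}=[y(3,s]],\quad\gamma_r=U(\Sigma).$$

Let $\gamma_{3g-1}$ be the concatenation of the expressions $b_j^*a_j^*$, with $j$ increasing in the order $\prec_g$. It accepts $a_jb_l$ iff $j\prec_gl$.

Then $E$ accepts $S_1$. For a clause, match the skeleton in the track of a true atom, and let $\gamma_0$ and $\gamma_r$ absorb everything outside that track.

Let $F$ have skeleton $y$ and blocks

$$\gamma'_0=[x_2x_1\,x_3x_2\cdots x_rx_{r-1}],\qquad\gamma'_{s-1}=\gamma'_s=[x(1,r]],$$

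$$\gamma'_{3j-2}=[p_1\cdots p_h],\qquad\gamma'_{3j-1}=[\varepsilon],\qquad\gamma'_{3j}=[q_1\cdots q_h]\qquad(1\le j\le2h).$$

The block $\gamma'_0$ accepts every $x^{-i}$: take the second symbol from each of its first $i-1$ pairs, and the first symbol from each remaining pair. It rejects $x$, because each of its $r-1$ pairs can supply at most one symbol of $x$. It now follows directly from the definitions that $F$ accepts $S_2$.

The grid of $E$ and $F$ has no diagonal arcs. The following table lists all nodes reachable from $(0,0)$, together with their successors.

| Node | Successors |
|---|---|
| $H(0,0)$ | $V(0,l)$ for $0<l<s$ |
| $V(0,0)$ | $H(i,0)$ for $0<i<r$ |
| $V(0,l)$, $0<l<s$ | none, since $\gamma'_l$ rejects $t_0$ |
| $H(3g-1,0)$ and $H(3g,0)$ | none, since $\gamma_{3g-1}$ and $\gamma_{3g}$ reject $f_1$ |
| $H(3g-2,0)$ | $V(3g-2,l)$ for $0<l\le s-4$ |
| $V(3g-2,l)$, $0<l\le s-4$ | $H(3g-1,l)$ if $l=3j-2$ for some $j$; otherwise none |
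| $H(3g-1,3j-2)$ | only $V(3g-1,3j-1)$, since $\gamma_{3g-1}$ rejects $a_jb_j$ |
| $V(3g-1,3j-1)$ | none, since $\gamma'_{3j-1}$ is empty |

Position $(r,s)$ is not reached, so $E$ and $F$ are disjoint by Lemma 1.

Since $d^2\log d=O(\nu)$, an algorithm as in the theorem would solve 3-SAT in time $2^{o(\nu)}$. □

## B Proofs of Lemma 4 and Theorem 6

**Texts.** Let the alphabet be $\{z\}\cup C$, where $C=\{c_0,\dots,c_g\}$ and $g\ge1$. For $w\in C^*$, obtain $\varphi(w)$ by inserting $z$ between every two consecutive symbols.

A *text* is a sequence of subsets of $C$. We write $w\sqsubseteq t$ if $w$ can be spelled by choosing, in order, at most one symbol from each position of the text $t$. A string is regarded as a text of singletons.

The *text of a block* $[u]$ is obtained by cutting $u$ at its $z$'s and recording the set of symbols in each piece. Since $\mathrm{red}(\varphi(w))=\varphi(w)$, equation (1) gives

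$$\varphi(w)\in\mathcal L([u])\iff w\sqsubseteq\text{the text of }[u]. \tag{2}$$

In particular, $[\varphi(t)]$ accepts $\varphi(w)$ iff $w\sqsubseteq t$.

**Addresses.** Take a complete $L$-ary tree with its leaves at level $0$ and its root at level $g$. A *marking* assigns strings to some nodes, none of which is an ancestor of another. A mark at level $l$ uses only $c_0,\dots,c_l$. The *code* of a node is defined as follows.

- The code of a marked node is its mark.
- The code of a node with no mark at or below it is $\varepsilon$.
- For any other node at level $l$, join the codes of its $L$ children by $L-1$ copies of $c_l$.

Attach a text to the root. A node at level $l\ge1$ is *split* if exactly $L-1$ positions of its text contain $c_l$. These positions cut the text into $L$ pieces, which we attach to the children.

At a split, unmarked node with a marked descendant, the $L-1$ separators in the code must occupy exactly these positions. Induction on the level therefore gives:

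> (3) If all proper ancestors of marked nodes are split, then the code of the root embeds in the root's text iff each mark embeds in the text of its node.

Call a marking *full* if it marks every leaf, possibly by $\varepsilon$. If the code of a full marking is used as the root's text, then all internal nodes are split, and each leaf receives its mark.

**From blocks to PAEs.** Now take a forest of $L$ such trees. For a marking $M$ with root codes $w_1,\dots,w_L$, put

$$W(M)=c_0\;zz\,\varphi(w_1)\;zz\,\varphi(w_2)\cdots zz\,\varphi(w_L).$$

Call a PAE *standard* if its skeleton is $z^{2L}$, its block $\gamma_0$ accepts $c_0$, and its odd-numbered blocks accept only powers of $z$.

A parse by a standard PAE needs $L$ disjoint substrings of the form $zzz^*$. In $W(M)$, the runs of $z$ of length at least two have total length exactly $2L$. So these substrings must be the displayed pairs $zz$. By (2):

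> (4) A standard PAE accepts $W(M)$ iff, for every $i$, the code $w_i$ embeds in the text of $\gamma_{2i}$.

A full marking $M$ defines the standard PAE

$$E_M=c_0^*\;zz\,[\varphi(w_1)]\;zz\,[\varphi(w_2)]\cdots zz\,[\varphi(w_L)].$$

**Proof of Lemma 4.** Put $g=\kappa-2$. For each leaf of one tree, mark only that leaf, by $c_0$, and apply $\varphi$ to the code of the root. This gives $L^{\kappa-2}$ nonempty strings.

Given a set of leaves, mark its members by $c_0$ and all other leaves by $\varepsilon$. Let $t$ be the resulting root code. By (2) and (3), the block $[\varphi(t)]$ accepts exactly the strings of the chosen leaves.

The same argument in the forest, using (4), shows that the PAEs $E_M$ shatter $L^{\kappa-1}$ strings of the form $W(\cdot)$. All the strings have length at most $2L+2g(L-1)+2\le2\kappa L$. □

**Proof of the lower bound in Theorem 6.** Start from the source problem of Appendix A with $e=k-1$. Put $g=k-2$ and $L=2h$. Pair children $2i-1$ and $2i$ of each node at level 1. The forest has at least $h^{k-1}$ such pairs, so each variable can be given its own pair of leaves. Treat any remaining pairs as unconstrained variables.

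Write $W(v:w)$ for the string of the marking that marks only the node $v$, by $w$. The positive examples are:

- $z^{2L}$ and $c_0z^{2L}$;
- $W(v:c_l^{L-1})$ for each node $v$ at a level $l\ge1$;
- $W(v:c_1^{2i-2}c_0^{2h+2}c_1^{L-2i})$ for each node $v$ at level 1 and each $1\le i\le h$.

The negative examples are:

- $c_0z^{2L-1}$;
- $c_0z^{2i-1}c\,z^{2L-2i+1}$ for $1\le i\le L$ and $c\in C$;
- $W(v:c_l^{L})$ for each node $v$ at a level $l\ge1$;
- $W(M)$ for each nogood, where $M$ marks the two leaves of each of its variables by $c_0^{2\tau}$ and $c_0^{2(h-\tau)}$, with $\tau$ the value that the nogood specifies.

For fixed $k$, the construction takes polynomial time and has $d=\Theta(h)$.

*Suppose that an assignment matches no nogood.* Mark the two leaves of each variable by $c_0^{2\tau+1}$ and $c_0^{2(h-\tau)+1}$, where $\tau$ is its value. Let $M$ be this full marking.

The PAE $E_M$ rejects the first two kinds of negative examples, since they do not contain $L$ disjoint copies of $zz$. It accepts $z^{2L}$ and $c_0z^{2L}$. By (3) and (4), it also accepts the other positive examples and rejects each $W(v:c_l^L)$.

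The marks $c_0^{2\tau'}$ and $c_0^{2(h-\tau')}$ both fit into the leaves of a variable exactly when $\tau'=\tau$. Hence $E_M$ rejects the example of every nogood, and is consistent.

*Conversely, suppose that $E$ is consistent.* Its skeleton is a subsequence of $z^{2L}$. If the skeleton were shorter, a $z$ could be deleted from the accepted string $c_0z^{2L}$, giving a negative example. So the skeleton is $z^{2L}$, and $\gamma_0$ accepts $c_0$. The second kind of negative example now shows that $E$ is standard.

Attach the text of $\gamma_{2i}$ to the $i$-th root. Proceed from the roots downward, using (3) and (4). The examples $W(v:c_l^{L-1})$ and $W(v:c_l^L)$ show that every internal node is split.

Consider the $i$-th pair of leaves below a node $v$ at level 1. Let $\sigma$ and $\sigma'$ count the positions containing $c_0$ in their two texts. The string $c_1^{2i-2}c_0^{2h+2}c_1^{L-2i}$ embeds in the text of $v$. Its $c_0$'s must lie in these two leaves or at the single position between them. Thus $\sigma+\sigma'\ge2h+1$.

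Give the variable the value $\tau=\min(h,\lfloor\sigma/2\rfloor)$. Then $\sigma\ge2\tau$ and $\sigma'\ge2(h-\tau)$. If this assignment matched a nogood, (3) and (4) would make $E$ accept the corresponding negative example. So the formula is satisfiable.

Since $d^{k-1}\log d=O(\nu)$, the lower bound for Problem 1 follows.

For Problem 2, let $S_1$ be the set of positive examples. Obtain $S_2$ by doubling the initial $c_0$ of every negative example. A PAE that accepts $z^{2L}$ has no $c_0$ in its skeleton, so doubling this symbol does not affect whether it accepts a string. Also, $c_0c_0\,U(\Sigma)$ accepts all of $S_2$ and none of $S_1$. Therefore an unambiguous pair exists iff the formula is satisfiable. □
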